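# A short proof of the joint asymptotic normality of high-dimensional trimmed means for Gaussian data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Lin and Tang base a robust two-sample test on the joint asymptotic normality of $p$ trimmed means computed from $n$ Gaussian vectors. This paper gives a short, self-contained proof of that theorem. The proof uses no Bahadur representation, no central limit theorem for sums and no anti-concentration inequality. For normal data with covariance eigenvalues bounded away from $0$ and $\infty$, and trimming levels bounded away from $1/2$, it bounds the error over hyperrectangles by an explicit multiple of $\{\ln^3(2p)/n\}^{1/2}$. The original condition $\ln^7(pn)/n\to0$ is thereby weakened, and the trimming levels need not converge. Under the same assumptions, the argument also gives the Gumbel null limit of the oracle test statistic when $p\to\infty$ and $\ln^5 p$ is of smaller order than both sample sizes.

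*AMS subject classifications:* 62H15, 62E17, 60F05

*Keywords:* Gaussian integration by parts; Hyperrectangles; Stein kernel; Trimmed mean; Two-sample mean test

## 1. Introduction

When thousands of variables are recorded on each subject, almost every subject may have an outlying entry. Discarding whole observations is then impractical, and it is natural to trim each variable separately. Inference based on the result requires the joint distribution of many dependent trimmed means.

Consider independent random samples $\mathbf X_1,\dots,\mathbf X_{n_1}\sim\mathcal N_p(\boldsymbol\mu_1,\boldsymbol\Sigma)$ and $\mathbf Y_1,\dots,\mathbf Y_{n_2}\sim\mathcal N_p(\boldsymbol\mu_2,\boldsymbol\Sigma)$, and the hypotheses

$$\mathcal H_0:\boldsymbol\mu_1=\boldsymbol\mu_2\quad\text{vs.}\quad\mathcal H_1:\boldsymbol\mu_1\ne\boldsymbol\mu_2. \tag{1}$$

For sparse alternatives, Cai et al. [8] multiply the difference of sample means by the precision matrix and take the largest squared standardized coordinate. Wang, Lin and Tang [23] make this test robust by using trimmed means. Their main result, Theorem 1 in [23], states that the trimmed mean vector of a normal sample of size $n$ is asymptotically normal when $\ln^7(pn)/n\to0$, under conditions on $\boldsymbol\Sigma$ and on the trimming levels.

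The proof in [23] replaces all the trimmed means by averages of influence functions, through a Bahadur representation. It then verifies the moment conditions of the central limit theorem of Chernozhukov et al. [10]. In growing dimension, this route also calls for a rate on the remainder and a Gaussian anti-concentration inequality; see the treatment of approximate sample means in [11]. The sharp theorems for sums of Aronow and Lopatto [3] and He and Cheng [14] offer better rates, but using them still requires the linearization. Resende [22] and Kock and Preinerstorfer [17] treat trimmed means of heavy-tailed and contaminated data, again by reduction to a theorem for sums. Their Gaussian approximations have the covariance of the untrimmed data and concern vanishing trimming fractions, so they do not cover the fixed positive levels allowed in [23].

The goal of this paper is to prove the theorem directly, with neither the linearization nor the theorem for sums. Two properties of the trimmed mean make this possible. For normal data it contains the sample mean as an independent summand, and its gradient only records which observations were kept. The probabilistic results we use without proof are the independence of the normal sample mean and the residuals, Gaussian integration by parts, and Hoeffding's maximal inequality.

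Section 2 states the main theorem and describes the method and its sources. Section 3 gives the null distribution of the oracle statistic. Section 4 discusses the scope of the argument. All proofs are in the Appendix, where Sections A.1 and A.2 contain the entire proof of the main theorem.

## 2. Methodology

For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry, and $\|\cdot\|_2$ is the Euclidean norm of a vector. The standard normal cdf is $\Phi$. A hyperrectangle is a product of $p$ intervals, bounded or not. For random vectors in $\mathbb R^p$, or for their laws, put

$$\rho(\mathbf U,\mathbf V)=\sup_{A\text{ hyperrectangle}}|\Pr(\mathbf U\in A)-\Pr(\mathbf V\in A)|.$$

### 2.1. The trimmed mean vector

Let $\mathbf X_1,\dots,\mathbf X_n$ be a random sample from $\mathcal N_p(\boldsymbol\mu,\boldsymbol\Sigma)$, where $\mathbf X_k=(X_{k1},\dots,X_{kp})^\top$ and $\boldsymbol\Sigma=(\sigma_{ij})$.

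**Definition 1.** Let $\boldsymbol\eta\in[0,1/2)^p$ and $m_i=\lfloor n\eta_i\rfloor$. The trimmed mean vector $\bar{\mathbf X}_{\boldsymbol\eta}$ has $i$th coordinate

$$\frac1{n-2m_i}\sum_{k=m_i+1}^{n-m_i}X_{(k)i},$$

where $X_{(1)i}\le\dots\le X_{(n)i}$ are the ordered values of the $i$th variable. With $c_i=\sigma_{ii}^{1/2}\Phi^{-1}(1-\eta_i)\in(0,\infty]$, define $\boldsymbol\Sigma_{\boldsymbol\eta}=(\sigma^*_{ij})$ by

$$\sigma^*_{ij}=\mathrm E\{\psi_i(X_{1i}-\mu_i)\psi_j(X_{1j}-\mu_j)\},\qquad \psi_i(x)=\frac{\max\{-c_i,\min(x,c_i)\}}{1-2\eta_i}. \tag{2}$$

**Theorem 1.** *Let $\mathbf X_1,\dots,\mathbf X_n$ be a random sample from $\mathcal N_p(\boldsymbol\mu,\boldsymbol\Sigma)$ with $K_0^{-1}\le\lambda_{\min}(\boldsymbol\Sigma)\le\lambda_{\max}(\boldsymbol\Sigma)\le K_0$. Suppose that $\eta_1,\dots,\eta_p\in[0,b]$ for some $b<1/2$. Then, for all $n,p\ge1$,*

$$\rho\big\{\sqrt n\,(\bar{\mathbf X}_{\boldsymbol\eta}-\boldsymbol\mu),\ \mathcal N_p(\mathbf 0,\boldsymbol\Sigma_{\boldsymbol\eta})\big\}\le\frac{72K_0^2}{(1-2b)^3}\sqrt{\frac{\ln^3(2p)}{n}}. \tag{3}$$

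Theorem 1 in [23] assumes the same model and eigenvalue bounds, together with $\eta_i\in[b_1,b_2]\subset[0,1/2)$, $\eta_i\to b_1$ and $\ln^7(pn)/n\to0$. Its conclusion is $\sqrt n(\bar{\mathbf X}_{\boldsymbol\eta}-\boldsymbol\mu)\rightsquigarrow\mathcal N(\mathbf 0,\boldsymbol\Sigma_{\boldsymbol\eta})$. Since the dimension varies, we read this as convergence to zero of $\rho$, the distance used in the proof there. That theorem thus follows from (3) with $b=b_2$.

**Remark 1.** The matrix (2) is the one written out in Eqs. (4)–(5) of [23]. To see this, put $\xi_i=X_{1i}-\mu_i$, $e_i=\mathbf 1(|\xi_i|<c_i)$ and $s_i=\mathbf 1(\xi_i\ge c_i)-\mathbf 1(\xi_i\le-c_i)$. Then $(1-2\eta_i)\psi_i(\xi_i)=\xi_ie_i+c_is_i$, where terms containing $c_i$ are omitted if $\eta_i=0$. Hence

$$(1-2\eta_i)(1-2\eta_j)\sigma_{ij}^*=\mathrm E(\xi_i\xi_je_ie_j)+c_j\mathrm E(\xi_ie_is_j)+c_i\mathrm E(\xi_je_js_i)+c_ic_j\mathrm E(s_is_j).$$

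For $i=j$, the right side is $\mathrm E(\xi_i^2e_i)+2\eta_ic_i^2$, which gives their (4). For $i\ne j$, central symmetry yields $\mathrm E(s_is_j)=2\Pr(s_i=s_j=-1)-2\Pr(s_i=-1,s_j=1)$. It also yields $\mathrm E(e_is_j)=0$, so the two middle terms are unchanged when $X_{1i},X_{1j}$ replace $\xi_i,\xi_j$. This gives their (5).

### 2.2. Method of proof

Write

$$\sqrt n\,(\bar{\mathbf X}_{\boldsymbol\eta}-\boldsymbol\mu)=\mathbf G+\mathbf W,\qquad \mathbf G=\sqrt n\,(\bar{\mathbf X}-\boldsymbol\mu),\qquad\mathbf W=\sqrt n\,(\bar{\mathbf X}_{\boldsymbol\eta}-\bar{\mathbf X}), \tag{4}$$

where $\bar{\mathbf X}$ is the sample mean. The proof has three steps.

1. The Gaussian vector $\mathbf G$ is independent of $\mathbf W$. The probability of a hyperrectangle is therefore exactly the expectation of a smooth function of $\mathbf W$, and there is no smoothing error to control.
2. Integration by parts reduces the normal approximation of $\mathbf W$ to a law of large numbers for products of its partial derivatives.
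3. Up to constants, those derivatives are indicators of the middle ranks. Two binomial counts measure how far they are from the independent indicators $\mathbf 1(|X_{ki}-\mu_i|<c_i)$, $k=1,\dots,n$.

**Remark 2.** The general tools are known, and we prove them only to leave nothing hidden. The independence in (4) is classical and underlies variance reduction in simulations of location estimators [2]. Lemma A.1 is a standard covariance identity [15], whose use in normal approximation follows Chatterjee [9] and Nourdin and Peccati [19]. The estimate in Lemma A.2 goes back to Bentkus [4] and Anderson et al. [1]. Our proof of it partitions the complement of the hyperrectangle, in the spirit of Kane [16].

The closest general result is the Stein kernel bound of Fang and Koike [13, Theorem 1.1]. Lemma A.3 is the easier version available when there is an independent Gaussian component. The benefit of such a component was shown for sums by Chernozhukov et al. [12]; see also Lopes [18]. The contribution here is to combine (4) with a Stein kernel computed from ranks.

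## 3. Theoretical analysis

We return to (1) and put $n=n_1n_2/(n_1+n_2)$ whenever two samples are involved. With $\boldsymbol\Omega_{\boldsymbol\eta}=\boldsymbol\Sigma_{\boldsymbol\eta}^{-1}=(w_{ij})$, the oracle statistic of [23] is

$$T_{\boldsymbol\Omega_{\boldsymbol\eta}}=n\max_{1\le i\le p}\{\boldsymbol\Omega_{\boldsymbol\eta}(\bar{\mathbf X}_{\boldsymbol\eta}-\bar{\mathbf Y}_{\boldsymbol\eta})\}_i^2/w_{ii}.$$

We use the following conditions.

*Condition A:* $K_0^{-1}\le\lambda_{\min}(\boldsymbol\Sigma)\le\lambda_{\max}(\boldsymbol\Sigma)\le K_0$ for a constant $K_0$.

*Condition B:* The trimming levels are nonrandom and lie in $[0,b]$ for a constant $b<1/2$.

*Condition C:* $p\to\infty$ and $\ln^5(p)/n\to0$.

Multiplication by $\boldsymbol\Omega_{\boldsymbol\eta}$ does not in general preserve hyperrectangles, so Theorem 1 cannot be applied to this statistic as it stands. Its proof supplies the one-sample extension that is needed.

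**Lemma 1.** *In the setting of Theorem 1, the following hold.*

(a) *$K_0^{-1}\le\lambda_{\min}(\boldsymbol\Sigma_{\boldsymbol\eta})\le\lambda_{\max}(\boldsymbol\Sigma_{\boldsymbol\eta})\le K_0\{1+(1-2b)^{-2}\}$.*

(b) *If $\mathbf L$ is a nonrandom $p\times p$ matrix with singular values in $[K^{-1},K]$, then*

$$\rho\big\{\sqrt n\,\mathbf L(\bar{\mathbf X}_{\boldsymbol\eta}-\boldsymbol\mu),\ \mathcal N_p(\mathbf 0,\mathbf L\boldsymbol\Sigma_{\boldsymbol\eta}\mathbf L^\top)\big\}\le C\{\ln^5(2p)/n\}^{1/4},$$

*where $C$ depends only on $K_0$, $b$ and $K$.*

**Theorem 2.** *For the two normal samples in* (1), *suppose that Conditions A–C hold. Then, for every $x\in\mathbb R$,*

$$\Pr\nolimits_{\mathcal H_0}\big(T_{\boldsymbol\Omega_{\boldsymbol\eta}}-2\ln p+\ln\ln p\le x\big)\to\exp(-\pi^{-1/2}e^{-x/2}).$$

**Remark 3.** Conditions 1, 3 and 4 of [23] imply Conditions A–C, so Theorem 2 contains Theorem 2 in [23]. It does not need $n_1\asymp n_2$, $\eta_i\to0$, or Conditions 2 and 5 of that paper. For example, it allows 5% trimming in every coordinate.

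## 4. Conclusion and discussion

For Gaussian data, the joint normal approximation of trimmed means reduces to comparing two intervals of ranks in each coordinate. The derivatives involved are bounded uniformly over $\eta_i\in[0,b]$. A single argument therefore handles zero, vanishing and fixed trimming levels, with no moment conditions to check.

Normality is a hypothesis of the original theorem, and our proof uses it in an essential way. We do not address the extension to sub-exponential distributions suggested in Remark 1 of [23]. Nor do we treat power, estimated precision matrices, data-driven trimming levels or contamination. The exponents of $\ln p$ are not claimed to be optimal.

## Appendix. Proof of main results

### A.1. Lemmas

Gaussian integration by parts is the identity $\mathrm E\{\mathbf Vf(\mathbf V)\}=\boldsymbol\Lambda\,\mathrm E\nabla f(\mathbf V)$ for $\mathbf V\sim\mathcal N(\mathbf 0,\boldsymbol\Lambda)$. It holds for smooth Lipschitz $f$, and for all Lipschitz $f$ if $\boldsymbol\Lambda$ is nonsingular.

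Hoeffding's maximal inequality [6, Lemma 2.2 and Section 2.5] is the following. If each of $S_1,\dots,S_N$ is an average of $n$ independent variables bounded in absolute value by $M$, then

$$\mathrm E\max_{\ell\le N}|S_\ell-\mathrm ES_\ell|\le M\sqrt{2\ln(2N)/n}. \tag{A.1}$$

The different averages may be dependent.

**Lemma A.1.** *Let $\mathbf X,\mathbf X'$ be independent $\mathcal N(\mathbf 0,\boldsymbol\Lambda)$ vectors with $\boldsymbol\Lambda$ nonsingular, and let $\mathbf X(t)=t\mathbf X+\sqrt{1-t^2}\,\mathbf X'$. For Lipschitz functions $f$ and $g$,*

$$\operatorname{cov}\{f(\mathbf X),g(\mathbf X)\}=\int_0^1\mathrm E\big[\nabla f(\mathbf X)^\top\boldsymbol\Lambda\,\nabla g\{\mathbf X(t)\}\big]\,dt.$$

**Proof.** For each $\theta$, the vectors $\mathbf U=\mathbf X\cos\theta+\mathbf X'\sin\theta$ and $\mathbf V=d\mathbf U/d\theta$ are independent $\mathcal N(\mathbf 0,\boldsymbol\Lambda)$, and $\mathbf X=\mathbf U\cos\theta-\mathbf V\sin\theta$. They have densities, so the gradients below exist almost surely. The covariance equals

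$$\mathrm E[f(\mathbf X)\{g(\mathbf X)-g(\mathbf X')\}]=-\int_0^{\pi/2}\mathrm E\{f(\mathbf X)\mathbf V^\top\nabla g(\mathbf U)\}\,d\theta=\int_0^{\pi/2}\mathrm E\{\nabla f(\mathbf X)^\top\boldsymbol\Lambda\nabla g(\mathbf U)\}\sin\theta\,d\theta,$$

by integration by parts in $\mathbf V$ given $\mathbf U$. Put $t=\cos\theta$. □

**Lemma A.2.** *Let $\mathbf G\sim\mathcal N_p(\mathbf 0,\boldsymbol\Lambda)$ with $\lambda_{\min}(\boldsymbol\Lambda)\ge\lambda>0$. For a hyperrectangle $A$, let $h(\mathbf w)=\Pr(\mathbf w+\mathbf G\in A)$. Then $\sum_{i,j}|\partial_{ij}h(\mathbf w)|\le8\lambda^{-1}\ln(2p)$ for all $\mathbf w$.*

**Proof.** In law, $\mathbf G$ is the sum of $\sqrt\lambda\,\mathbf Z$, with $\mathbf Z\sim\mathcal N_p(\mathbf 0,\mathbf I)$, and an independent vector. By conditioning on the latter, translating and rescaling, it suffices to take $\mathbf G=\mathbf Z$, $\lambda=1$ and $\mathbf w=\mathbf 0$. Differentiating the density gives

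$$\partial_{ij}h(\mathbf 0)=\mathrm E\{H_{ij}\mathbf 1(\mathbf Z\in A)\},\qquad H_{ij}=Z_iZ_j-\mathbf 1(i=j).$$

Write $A=I_1\times\dots\times I_p$ and $S=\{\ell:Z_\ell\notin I_\ell\}$. The expectation factors over the coordinates. Since $Z_i$ and $Z_i^2-1$ have mean zero, replacing $I_\ell$ by its complement for $\ell\in\{i,j\}$ can change only its sign. Thus

$$|\partial_{ij}h(\mathbf 0)|=\big|\mathrm E\big[H_{ij}\mathbf 1(S=\{i,j\})\big]\big|.$$

For each outcome, $S=\{i,j\}$ holds for two off-diagonal pairs, for one diagonal pair, or for no pair. Hence $\sum_{i,j}|\partial_{ij}h(\mathbf 0)|\le1+2\,\mathrm E\max_iZ_i^2$. By Jensen's inequality, $\mathrm E\max_iZ_i^2\le4\ln(p\,\mathrm Ee^{Z_1^2/4})=4\ln(\sqrt2\,p)$, and the bound follows. □

**Lemma A.3.** *Let $\mathbf W$ be an integrable random vector in $\mathbb R^p$ and $\boldsymbol\tau$ a bounded random matrix such that*

$$\mathrm E\{W_jg(\mathbf W)\}=\sum_i\mathrm E\{\tau_{ij}\,\partial_ig(\mathbf W)\} \tag{A.2}$$

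*for all $j$ and all smooth Lipschitz $g$. Let $\mathbf G$ be as in Lemma A.2 and independent of $\mathbf W$. Then, for any covariance matrix $\boldsymbol\Gamma$,*

$$\rho\{\mathbf G+\mathbf W,\ \mathcal N_p(\mathbf 0,\boldsymbol\Lambda+\boldsymbol\Gamma)\}\le4\lambda^{-1}\ln(2p)\,\mathrm E\|\boldsymbol\tau-\boldsymbol\Gamma\|_\infty.$$

**Proof.** Take $\mathbf V\sim\mathcal N_p(\mathbf 0,\boldsymbol\Gamma)$ independent of everything else. The two probabilities of a hyperrectangle $A$ are $\mathrm Eh(\mathbf W)$ and $\mathrm Eh(\mathbf V)$, where the function $h$ of Lemma A.2 has bounded derivatives of all orders. Let $\mathbf U_s=\sqrt s\,\mathbf W+\sqrt{1-s}\,\mathbf V$. For $0<s<1$, (A.2) and integration by parts in $\mathbf V$ give

$$\frac d{ds}\mathrm Eh(\mathbf U_s)=\frac12\sum_j\mathrm E\Big\{\Big(\frac{W_j}{\sqrt s}-\frac{V_j}{\sqrt{1-s}}\Big)\partial_jh(\mathbf U_s)\Big\}=\frac12\sum_{i,j}\mathrm E\{(\tau_{ij}-\Gamma_{ij})\,\partial_{ij}h(\mathbf U_s)\}.$$

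Apply Lemma A.2 and integrate over $s$. □

### A.2. Proof of Theorem 1

We may take $\boldsymbol\mu=\mathbf 0$. Put $B=1/(1-2b)$ and $\varepsilon=\sqrt{\ln(2p)/n}$.

*Step 1: The Gaussian component.* Trimmed means are translation equivariant, so $\mathbf W$ in (4) is a function of the residuals $\mathbf X_k-\bar{\mathbf X}$. It is therefore independent of $\mathbf G\sim\mathcal N_p(\mathbf 0,\boldsymbol\Sigma)$. It is also an odd function of the data, so $\mathrm E\mathbf W=\mathbf 0$.

Let $\boldsymbol\Gamma$ be the covariance matrix of the centered variables $\psi_i(X_{1i})-X_{1i}$, $i=1,\dots,p$. Since $\mathrm E\psi_i'(X_{1i})=1$, integration by parts shows that they are uncorrelated with $\mathbf X_1$. Hence

$$\boldsymbol\Sigma_{\boldsymbol\eta}=\boldsymbol\Sigma+\boldsymbol\Gamma. \tag{A.3}$$

*Step 2: The kernel.* Let $q_{ki}$ be the rank of $X_{ki}$ among $X_{1i},\dots,X_{ni}$; ties have probability zero. Put $\kappa_i=n/(n-2m_i)$ and $\beta_i=1/(1-2\eta_i)$, so that $1\le\kappa_i\le\beta_i\le B$. The coordinate $W_i$ is a continuous, piecewise linear function of $X_{1i},\dots,X_{ni}$, and

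$$a_{ki}:=\sqrt n\,\frac{\partial W_i}{\partial X_{ki}}=\kappa_i\mathbf 1(m_i<q_{ki}\le n-m_i)-1.$$

Its population counterpart is

$$\tilde a_{ki}:=\psi_i'(X_{ki})-1=\beta_i\mathbf 1(|X_{ki}|<c_i)-1.$$

Both, and their difference, are at most $B$ in absolute value. Regard the whole sample as one Gaussian vector $\mathbf X\in\mathbb R^{np}$, and let an argument $t$ indicate that a quantity is computed from the sample $\mathbf X(t)$ of Lemma A.1. Define

$$\tau_{ij}=\frac{\sigma_{ij}}n\sum_{k=1}^n\int_0^1a_{ki}\,a_{kj}(t)\,dt,\qquad\tilde\tau_{ij}=\frac{\sigma_{ij}}n\sum_{k=1}^n\int_0^1\tilde a_{ki}\,\tilde a_{kj}(t)\,dt. \tag{A.4}$$

Lemma A.1, applied to $g(\mathbf W)$ and $W_j$, gives (A.2). Applied to $\psi_i(X_{1i})-X_{1i}$ and $\psi_j(X_{1j})-X_{1j}$, it gives $\mathrm E\tilde{\boldsymbol\tau}=\boldsymbol\Gamma$. Each $\tilde\tau_{ij}$ is an average of $n$ independent variables bounded by $K_0B^2$. By (A.1) with $N=p^2$,

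$$\mathrm E\|\tilde{\boldsymbol\tau}-\boldsymbol\Gamma\|_\infty\le2K_0B^2\varepsilon. \tag{A.5}$$

*Step 3: Counting ranks.* Let $N_i^-$ and $N_i^+$ count the indices $k$ with $X_{ki}\le-c_i$ and $X_{ki}\ge c_i$, respectively. Both are binomial with parameters $n$ and $\eta_i$. We have $|X_{ki}|<c_i$ exactly when $N_i^-<q_{ki}\le n-N_i^+$. The indicators in $a_{ki}$ and $\tilde a_{ki}$ thus disagree for at most $|N_i^--m_i|+|N_i^+-m_i|$ values of $k$. Moreover, $0\le\eta_i-m_i/n\le1/n$, so $\beta_i-\kappa_i=2\beta_i\kappa_i(\eta_i-m_i/n)\le2B^2/n$. Therefore

$$\Delta:=\max_i\frac1n\sum_{k=1}^n|a_{ki}-\tilde a_{ki}|\le B\max_i\Big|\frac{N_i^-}n-\eta_i\Big|+B\max_i\Big|\frac{N_i^+}n-\eta_i\Big|+\frac{4B^2}n.$$

By (A.1) and $1/n\le\varepsilon/\sqrt{\ln2}$,

$$\mathrm E\Delta\le2\sqrt2\,B\varepsilon+4B^2/n\le8B^2\varepsilon. \tag{A.6}$$

Changing one factor at a time in (A.4) gives $\|\boldsymbol\tau-\tilde{\boldsymbol\tau}\|_\infty\le K_0B\{\Delta+\int_0^1\Delta(t)\,dt\}$, and $\Delta(t)$ has the same law as $\Delta$. Together with (A.5) and (A.6), this yields $\mathrm E\|\boldsymbol\tau-\boldsymbol\Gamma\|_\infty\le18K_0B^3\varepsilon$. In view of (A.3), Lemma A.3 with $\boldsymbol\Lambda=\boldsymbol\Sigma$ and $\lambda=1/K_0$ proves (3). □

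### A.3. Proof of Lemma 1

Keep the notation of Section A.2. Let $\mathbf D_k=\operatorname{diag}(a_{k1},\dots,a_{kp})$, and define $\tilde{\mathbf D}_k$ likewise. These matrices have operator norm at most $B$, and (A.4) reads

$$\boldsymbol\tau=\frac1n\sum_k\int_0^1\mathbf D_k\boldsymbol\Sigma\mathbf D_k(t)\,dt,\qquad\tilde{\boldsymbol\tau}=\frac1n\sum_k\int_0^1\tilde{\mathbf D}_k\boldsymbol\Sigma\tilde{\mathbf D}_k(t)\,dt. \tag{A.7}$$

(a) The covariance matrix $\boldsymbol\Gamma=\mathrm E\tilde{\boldsymbol\tau}$ has operator norm at most $K_0B^2$ by (A.7). The claim follows from (A.3).

(b) Below, $C$ depends only on $K_0,b,K$. We may assume $\varepsilon\le1$, since otherwise the bound is trivial. By the chain rule, the pair $(\mathbf L\mathbf W,\mathbf L\boldsymbol\tau\mathbf L^\top)$ satisfies (A.2). The vector $\mathbf L\mathbf G$ is independent of $\mathbf L\mathbf W$, and its covariance eigenvalues are at least $1/(K^2K_0)$.

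The rows of $\mathbf L$ have Euclidean norm at most $K$. Each entry of $\mathbf L\tilde{\boldsymbol\tau}\mathbf L^\top$ is thus an average of $n$ independent variables bounded by $K^2K_0B^2$, and (A.1) gives $\mathrm E\|\mathbf L(\tilde{\boldsymbol\tau}-\boldsymbol\Gamma)\mathbf L^\top\|_\infty\le C\varepsilon$. For any row $\mathbf u^\top$ of $\mathbf L$, the Cauchy–Schwarz inequality gives

$$\frac1n\sum_k\|(\mathbf D_k-\tilde{\mathbf D}_k)\mathbf u\|_2\le\Big\{\sum_iu_i^2\,\frac1n\sum_k(a_{ki}-\tilde a_{ki})^2\Big\}^{1/2}\le K\sqrt{B\Delta}.$$

Changing one factor at a time in (A.7), we obtain

$$\|\mathbf L(\boldsymbol\tau-\tilde{\boldsymbol\tau})\mathbf L^\top\|_\infty\le K^2K_0B^{3/2}\Big\{\sqrt\Delta+\int_0^1\sqrt{\Delta(t)}\,dt\Big\}.$$

By (A.6) and Jensen's inequality, the expectation of this is at most $C\sqrt\varepsilon$. Lemma A.3 now bounds the distance by $C\ln(2p)\sqrt\varepsilon=C\{\ln^5(2p)/n\}^{1/4}$. □

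### A.4. Proof of Theorem 2

Let $\mathbf L=\operatorname{diag}(w_{11},\dots,w_{pp})^{-1/2}\boldsymbol\Omega_{\boldsymbol\eta}$ and $\mathbf R=\mathbf L\boldsymbol\Sigma_{\boldsymbol\eta}\mathbf L^\top=(r_{ij})$. Then $r_{ii}=1$. By Lemma 1(a), the singular values of $\mathbf L$ and $\mathbf R$ lie in $[K^{-1},K]$ for some $K>1$ depending only on $K_0$ and $b$.

Under $\mathcal H_0$, with common mean $\boldsymbol\mu$, we have $T_{\boldsymbol\Omega_{\boldsymbol\eta}}=\|\mathbf U\|_\infty^2$, where

$$\mathbf U=\sqrt{n/n_1}\,\big\{\sqrt{n_1}\,\mathbf L(\bar{\mathbf X}_{\boldsymbol\eta}-\boldsymbol\mu)\big\}-\sqrt{n/n_2}\,\big\{\sqrt{n_2}\,\mathbf L(\bar{\mathbf Y}_{\boldsymbol\eta}-\boldsymbol\mu)\big\}.$$

Hyperrectangles are preserved by translations and by nonzero scalar multiples. By conditioning and Lemma 1(b), we may therefore replace the two independent vectors in braces, one at a time, by independent $\mathcal N_p(\mathbf 0,\mathbf R)$ vectors. Since $n/n_1+n/n_2=1$ and $n\le\min(n_1,n_2)$,

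$$\rho\{\mathbf U,\mathcal N_p(\mathbf 0,\mathbf R)\}\le C\{\ln^5(2p)/n\}^{1/4}\to0. \tag{A.8}$$

It remains to find the Gaussian probability of $Q=[-u,u]^p$, where $u^2=2\ln p-\ln\ln p+x$ and $p$ is large. This limit is known from [8]. We derive it by the classical comparison argument of Plackett [20] and Berman [5]; see also [7, 21].

Let $\phi_s$ be the $\mathcal N_p\{\mathbf 0,s\mathbf R+(1-s)\mathbf I\}$ density, so that $\partial\phi_s/\partial s=\sum_{i<j}r_{ij}\partial_{ij}\phi_s$. Integrating first in coordinates $i$ and $j$ bounds $|\int_Q\partial_{ij}\phi_s|$ by the sum of the corresponding bivariate marginal density at the four points $(\pm u,\pm u)$. The $2\times2$ principal submatrices of $\mathbf R$ show that $|r_{ij}|\le r:=1-1/K$ for $i\ne j$. Consequently,

$$\Big|\int_Q\phi_1-\int_Q\phi_0\Big|\le C\sum_{i<j}|r_{ij}|\exp\Big(-\frac{u^2}{1+|r_{ij}|}\Big). \tag{A.9}$$

Because $\sum_{i,j}r_{ij}^2\le K^2p$, we have $\sum_{i,j}|r_{ij}|\le Kp^{3/2}$, and at most $16K^2p$ pairs satisfy $|r_{ij}|>1/4$. Splitting the sum at $|r_{ij}|=1/4$ shows that, for fixed $x$, the right side of (A.9) is

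$$O\big\{\big(p^{3/2-8/5}+p^{1-2/(1+r)}\big)\ln p\big\}=o(1).$$

Finally, $1-\Phi(u)\sim e^{-u^2/2}/(u\sqrt{2\pi})$ gives $2p\{1-\Phi(u)\}\to\pi^{-1/2}e^{-x/2}$. Hence $\int_Q\phi_0=\{2\Phi(u)-1\}^p\to\exp(-\pi^{-1/2}e^{-x/2})$. Together with (A.8), this proves the theorem. □
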